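# PREDICTING AN EVENT FROM ITS OWN INDICATORS: RATES OF CONVERGENCE AND ABSOLUTE CONTINUITY OF THE PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(Z_n)$ be an exchangeable sequence with $k\ge 3$ possible values, each having a.s. a positive limit frequency. The predictive probability of every value can be estimated from the indicators of that value alone, with a.s. square summable errors, if and only if the prior has no singular continuous part. For a nonatomic prior, the observed frequencies have such errors as soon as any estimates of this kind do. They also attain the a.s. rate $O(n^{-r})$, $1/2<r<1$, as soon as functions of the individual counts do. The key implication needs only two events and holds on any standard Borel space. On such a space, if at least three values occur and no limit frequency has an atom in $(0,1)$, a related equivalence holds at the rate $o(n^{-1/2})$. These results bear on a question left open by Berti, Crimaldi, Pratelli and Rigo. They also give a version of the Darroch-Ratcliff theorem in which independence is required only up to absolute continuity.

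2020 *Mathematics Subject Classification.* 60G09, 60G30, 60G25, 62F15, 62E10.

*Key words and phrases.* Absolute continuity – Exchangeability – Neutrality – Predictive distribution – Rate of convergence – Sufficientness postulate.

## 1. Introduction and motivations

Forecasting an exchangeable sequence $(Z_n)$, with values in a standard Borel space $(S,\mathcal B)$, amounts to computing

$$a_n(B)=P(Z_{n+1}\in B\mid\mathcal G_n),\qquad \mathcal G_n=\sigma(Z_1,\dots,Z_n).$$

An explicit formula is rare. The usual substitutes look only at the past record of $B$, namely at $\mathcal G_n^B=\sigma(I_B(Z_1),\dots,I_B(Z_n))$. The simplest one, and the best one in mean square, are respectively

$$\mu_n(B)=\frac1n\sum_{j=1}^nI_B(Z_j)\quad\text{and}\quad b_n(B)=P(Z_{n+1}\in B\mid\mathcal G_n^B).$$

Put $V_B=\limsup_n\mu_n(B)$ and

$$C_n(B)=\sqrt n\,\{\mu_n(B)-a_n(B)\},\qquad \Delta_n(B)=a_n(B)-b_n(B).$$

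Berti, Crimaldi, Pratelli and Rigo [1] found the stable limit of $\sqrt n\{\mu_n(B)-b_n(B)\}$ when the law of $V_B$ has no singular continuous part. The limit is null if that law is absolutely continuous. To pass from this to $C_n(B)$ one has to control $\sqrt n\,\Delta_n(B)$, a problem left open in Subsection 4.2 of [1]. The results on $C_n(B)$ in [1] and [2] avoid it by assuming that $P$ is dominated by a suitable reference law, typically a Ferguson-Dirichlet one.

There seem to be two unrelated reasons, then, why $\mu_n(B)$ may be a poor estimate. The law of $V_B$ may be singular, or the indicators of $B$ may miss relevant information. We show that, with three or more categories and apart from atoms, ruling out the second reason rules out the first.

Our main result is Theorem 1. Suppose $B_1$, $B_2$ and $(B_1\cup B_2)^c$ are disjoint and have positive limit frequencies. Suppose also that $a_n(B_1)$ and $a_n(B_2)$ can be estimated, each from its own indicators and by any method, with a.s. square summable errors. Then the law of $(V_{B_1},V_{B_2})$ has no singular continuous part. Off the atoms of this law, the errors of $\mu_n(B_1)$ and $\mu_n(B_2)$ are square summable too.

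If $S$ has $k\ge3$ points, all with positive limit frequency, this gives (Theorem 7)

$$\sum_n\Delta_n(B)^2<\infty\ \text{ a.s. for all }B\iff\text{the prior has no singular continuous part.}\tag{1}$$

So the hypothesis of [1], once transferred to the simplex, has an exact predictive meaning.

Two further results concern other rates. Let $S$ be arbitrary, and assume that at least three values occur a.s. and that no $V_B$ has an atom in $(0,1)$. Then $\sqrt n\,\Delta_n(B)\to0$ for all $B$ if and only if $C_n(B)\to0$ for all $B$, both limits being a.s. on $\{0<V_B<1\}$ (Theorem 8). Next, in the setting of (1), let the prior be nonatomic and $1/2<r<1$. If each predictive probability is a.s. within $O(n^{-r})$ of some function of the corresponding count, then it is a.s. within $O(n^{-r})$ of the observed frequency (Theorem 9).

We close this section with four comments.

(i) The identity $\Delta_n\equiv0$ is Johnson's sufficientness postulate. Degenerate cases aside, it characterizes Dirichlet priors; see [20], and [10], [17] for general spaces. Its counterpart for the prior is neutrality [8], [9]. Those characterizations start from exact identities. Here information is available only along typical paths, and under a singular prior these may visit a vanishing fraction of the possible counts.

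(ii) The implication $\Leftarrow$ in (1) follows quickly from the criterion of Kabanov, Liptser and Shiryaev [14]. The substance is in the converse, where no density or dominating law is given.

(iii) The use of the Blackwell-Dubins theorem is taken from [1]. Our blow-up of the posterior is in the spirit of tangent measures [15], and Lemma 5 adapts the sawtooth argument of [5]. Other borrowed ideas are credited where they appear.

(iv) We do not describe $\sqrt n\,\Delta_n(B)$ when it is not negligible. Nor do we characterize domination by a Ferguson-Dirichlet law for infinite $S$, which is the last question of [1].

## 2. Absolute continuity and merging

Let $Z_n$ be the coordinates of $S^\infty$, and let $P,Q$ be probabilities on $S^\infty$. We need three known facts.

**(A)** Suppose $P\ll Q$ on each $\mathcal G_n$. Let $h_n$ be the Hellinger distance between the laws of $Z_{n+1}$ given $\mathcal G_n$ under $P$ and under $Q$. Then the restriction of $P$ to $\{\sum_nh_n^2<\infty\}$ is the $Q$-absolutely continuous part of $P$; see [14] and [18, Section VII.6]. In particular, $P\ll Q$ implies

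$$\sum_n\{P(Z_{n+1}\in B\mid\mathcal G_n)-Q(Z_{n+1}\in B\mid\mathcal G_n)\}^2<\infty,\quad P\text{-a.s.}$$

**(B)** If $P\ll Q$, the total variation distance between $P(\cdot\mid\mathcal G_n)$ and $Q(\cdot\mid\mathcal G_n)$ tends to $0$, $P$-a.s. [3]. We say that these conditional laws *merge*.

**(C)** Let $(\mathcal F_n)$ be a filtration and $H\in\mathcal F_\infty$. If $(U_n)$ is uniformly bounded and $U_n\to0$ a.s. on $H$, then $E(U_n\mid\mathcal F_n)\to0$ a.s. on $H$ (Hunt's lemma; see [3]).

Absolute continuity is preserved if each $Z_n$ is replaced by its cell in a finite partition. Thus (A) and (B) apply to these coarser sequences as well. We also use the following consequence of (A).

**(D)** Let $P$ be exchangeable and $B_1,\dots,B_k$ a partition of $S$ into nonempty measurable sets. Let $q_n$ be strictly positive $\mathcal G_n$-measurable probability vectors, and

$$H=\Big\{V_{B_i}>0\text{ and }\sum_n(a_n(B_i)-q_{n,i})^2<\infty\text{ for all }i\Big\}.$$

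Then $P(\cdot\cap H)\ll Q$ for some $Q$ such that $Q(Z_{n+1}\in B_i\mid\mathcal G_n)=q_{n,i}$.

To see this, let $Q$ have predictive distributions $\sum_iq_{n,i}\,a_n(\cdot\mid B_i)$, where $a_n(\cdot\mid B_i)$ is a fixed law on $B_i$ if $a_n(B_i)=0$. Then $P\ll Q$ on each $\mathcal G_n$, and $h_n^2=\sum_i(\sqrt{a_n(B_i)}-\sqrt{q_{n,i}})^2$. This is a.s. summable on $H$, because $a_n(B_i)\to V_{B_i}$ a.s.

## 3. Main results

From now on $P$ is exchangeable. Two examples indicate what to expect. For an i.i.d. sequence, $\Delta_n\equiv0$ and the prior is a point mass. For a Polya sequence on a finite set, $\Delta_n\equiv0$ and the prior has a density. The next theorem says that square summable errors allow no third type of prior.

**Theorem 1.** *Let $B_1,B_2,B_3$ be a measurable partition of $S$ and $\pi$ the law of $V=(V_{B_1},V_{B_2},V_{B_3})$. For $i=1,2$, let $T_{n,i}$ be real $\mathcal G_n^{B_i}$-measurable random variables. Define*

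$$H=\Big\{\min_{i\le3}V_{B_i}>0,\ \ \sum_n(a_n(B_i)-T_{n,i})^2<\infty\ \text{ for }i=1,2\Big\}.$$

*Then, a.s. on $H$, either $V$ is an atom of $\pi$ or*

$$\sum_n(a_n(B_i)-\mu_n(B_i))^2<\infty\quad\text{for }i=1,2,3.\tag{2}$$

*Moreover, $P(H\cap\{V\in\cdot\})$ is the sum of a discrete measure and a measure which is absolutely continuous on the simplex.*

The proof requires five lemmas. In all of them, $S=\{1,\dots,k\}$, $V$ is the vector of limit frequencies, and its law $\pi$ charges the open simplex. We write $a_{n,i}$ for $a_n(\{i\})$, and similarly $b_{n,i}$, $\mu_{n,i}$, $\Delta_{n,i}$ and $\mathcal G_n^i$. The i.i.d. law with parameter $\theta$ is $P_\theta$. Conditional laws are computed by Bayes' formula, so they are functions of the counts. By the Hewitt-Savage law, asymptotic statements about them have $P_\theta$-probability $0$ or $1$.

Fix $\theta$ in the open simplex and in the support of $\pi$. Let

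$$L=\Big\{x\in\mathbb R^k:\sum_ix_i=0\Big\},\qquad\langle w,x\rangle=\sum_i\frac{w_ix_i}{\theta_i},\qquad W_n=\sqrt n(\mu_n-\theta).$$

Under $P_\theta$, the limit law of $W_n$ is the Gaussian law $\Gamma_\theta$ on $L$ with density proportional to $e^{-\langle x,x\rangle/2}$. Since $\Gamma_\theta$ has full support, the following holds.

**(S)** If $g_n(W_n)\to0$ in $P_\theta$-probability, every $w\in L$ is the limit of possible values $w_n$ of $W_n$ such that $g_n(w_n)\to0$.

For $w\in L$ and large $n$, let $\Pi_n^w$ be the law of $x=\sqrt n(v-\theta)$ when $v$ has law proportional to $\prod_iv_i^{n\theta_i+\sqrt nw_i}\,\pi(dv)$. Thus $\Pi_n^{W_n}$ is the rescaled posterior. One can write

$$\Pi_n^w(dx)=\frac{e^{w\cdot y_n(x)}M_n(dx)}{F_n(w)},\qquad y_{n,i}(x)=\sqrt n\,\log\Big(1+\frac{x_i}{\sqrt n\,\theta_i}\Big).$$

Here $M_n$ is the multiple of $\Pi_n^0$ with $\int e^{-|y_n|^2}dM_n=1$, and $F_n(w)=\int e^{w\cdot y_n}dM_n$. The function $F_n$ is convex and $F_n(w)\ge e^{-|w|^2/4}$. Also, $w\cdot y_n(x)\to\langle w,x\rangle$ locally uniformly. Hence, for $K$ compact, $w$ bounded and $n$ large,

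$$M_n(K)\le c\quad\text{and}\quad\Pi_n^w(K)\le c/F_n(w).\tag{3}$$

Given a measure $\Gamma$ on $L$, let $\Gamma^w$ be the probability proportional to $e^{\langle w,x\rangle}\Gamma(dx)$. Write $\Pi_n\to\Gamma$ *on* $O$ if $\Pi_n^{w_n}\to\Gamma^w$, weakly and with all moments, whenever $w_n\to w\in O$. The set $O$ is omitted if $O=L$. Say that $\pi$ is *flat at* $\theta$ if $\Pi_n\to\Gamma_\theta$. In that case the limit of $\Pi_n^w$ is $\Gamma_\theta$ translated by $w$.

When $k=2$, vectors are identified with their first coordinates. The exponent is then $w\,y_n(x)$, where $y_n=\sqrt n(\operatorname{logit}v-\operatorname{logit}\theta)$ is increasing in $x$.

**Lemma 2.** *The following statements hold along any subsequence.*

*(a) Let $O\subset L$ be nonempty, open and convex. Suppose each $w\in O$ is the limit of points $w_n$ with $F_n(w_n)$ bounded, as happens if $(\Pi_n^{w_n})$ is tight. Then $(F_n)$ is locally bounded on $O$. Along a further subsequence, $M_n$ has a vague limit $\Gamma\ne0$ and $\Pi_n\to\Gamma$ on $O$.*

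*(b) Let $k=2$, and let $E_\theta\int e^{-x^2}\Pi_n^{W_n}(dx)$ be bounded away from $0$. Along a further subsequence, $\Pi_n$ converges on a nonempty open interval $J$ with the following property. If $w_n\to w>\sup J$, both the mass and the mean of $\Pi_n^{w_n}$ go to $+\infty$. If $w_n\to w<\inf J$, they go to $-\infty$.*

*Proof.* (a) Tightness bounds $F_n(w_n)$ by (3), and convexity gives local boundedness. Note that $\max_{i,j}(y_{n,i}-y_{n,j})\ge c|x|$ for some $c>0$. Let $w_n\to w\in O$ and evaluate $F_n$ at $w_n+\epsilon(e_i-e_j)$, where the $e_i$ are the unit vectors. This shows that $\int e^{\epsilon c|x|}e^{w_n\cdot y_n}dM_n$ is bounded for small $\epsilon$. By (3), $M_n$ has a vague limit along a subsequence. The exponential bound and the lower bound on $F_n$ give the rest.

(b) Pass to a subsequence along which $F_n$ converges in $(0,\infty]$ at every rational. Let $J$ be the interior of the convex hull of the rationals where the limit is finite.

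Suppose $J$ is empty. For each $c$, the interval $\{F_n\le c\}$ eventually contains at most one point of any given finite set of rationals. Hence $F_n(W_n)\to\infty$ in $P_\theta$-probability, which by (3) contradicts the assumption. So $J\neq\emptyset$ and (a) applies on $J$.

If $w_n\to w>\sup J$, convexity gives $F_n(w_n)\to\infty$. Fix $t\in J$ and $K>0$. Since $y_n$ is increasing,

$$\int_{\{x\le K\}}(1+|x|)\,d\Pi_n^{w_n}\le e^{(w_n-t)y_n(K)}\frac{F_n(t)}{F_n(w_n)}\int(1+|x|)\,d\Pi_n^t\to0.$$

The case $w<\inf J$ is symmetric. □

Now let $k=3$. Denote by $\pi_i$ the law of $V_i$, and by $\Pi_{n,i}^t$ the rescaled posteriors at $\theta_i$ for the indicators of $i$. Put $s_i^2=\theta_i(1-\theta_i)$. We consider two conditions on $\theta$, each with its own index set $I$.

**(α)** $I=\{1,2\}$. For $i\in I$, the total variation distance between $\Pi_{n,i}^{W_{n,i}}$ and the $i$-th marginal of $\Pi_n^{W_n}$ tends to $0$ in $P_\theta$-probability.

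**(β)** $I=\{1,2,3\}$, and $\sqrt n\,(\sum_ib_{n,i}-1)\to0$ in $P_\theta$-probability.

Condition (α) serves for Theorem 1 and (β) for Theorem 8. In both cases, let

$$p_n=\prod_{i\in I}E_\theta\int e^{-x^2}\,\Pi_{n,i}^{W_{n,i}}(dx).$$

**Lemma 3.** *Assume (α) or (β). Any subsequence on which $p_n$ is bounded away from $0$ has a further subsequence such that*

$$\Pi_{n,i}\to\mathcal N(\gamma_i,\lambda s_i^2)\quad\text{for all }i\in I,\tag{4}$$

*for some $\gamma\in\mathbb R^I$ and $\lambda\ge0$. Under (α), if $(\gamma,\lambda)=(0,1)$, one can also require $\Pi_n\to\Gamma_\theta$.*

*Proof.* Take intervals $J_i$ and limits $\Gamma_i$ as in Lemma 2(b). Let $m_i(t)$ be the mean of $\Gamma_i^t$. It is $s_i^2$ times the derivative of $\log\int e^{tx/s_i^2}\Gamma_i(dx)$. For (4), it is thus enough to show that each $J_i=\mathbb R$ and that all the $m_i'$ equal one constant.

Assume (β). By (S), every $w\in L$ is the limit of points $w_n$ for which the means of the three laws $\Pi_{n,i}^{w_{n,i}}$ have sum tending to $0$. If two of these means are bounded, so is the third. Hence $J_3\supset-J_1-J_2$ and $J_1\supset-J_2-J_3$. It follows that $J_1\supset J_1+J_2-J_2$, so that $J_1=\mathbb R$. Likewise $J_2=J_3=\mathbb R$. In the limit, $\sum_im_i(w_i)=0$ on $L$, and differentiation gives $m_1'(w_1)=m_2'(w_2)=m_3'(w_3)$.

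Assume (α), and let $O=\{w\in L:w_1\in J_1,\,w_2\in J_2\}$. A sequence of laws on $L$ is tight if its first two marginals are. By (S) and Lemma 2(a), we can suppose that $M_n\to\Gamma\ne0$ vaguely and $\Pi_n\to\Gamma$ on $O$. The first two marginals of $\Gamma^w$ are $\Gamma_1^{w_1}$ and $\Gamma_2^{w_2}$.

Suppose $j=\sup J_1<\infty$. Take $t$ and $\delta>0$ such that $t,\,t+\delta\in J_2$. Let $w\in L$ have first coordinates $j+\epsilon$ and $t$, and let $u=(-2\epsilon,\delta,2\epsilon-\delta)$. For small $\epsilon>0$, one has $w+u\in O$.

Choose $w_n\to w$ as in (S). Under $\Pi_n^{w_n}$, the coordinate $x_2$ is tight and $x_1\to+\infty$. As $\Gamma\ne0$, this forces $F_n(w_n)\to\infty$. Also, $x/\sqrt n\to0$ in probability under $\Pi_n^{w_n}$, because $\theta$ is in the support of $\pi$. So, for some $K$ and all large $n$, the following hold with $\Pi_n^{w_n}$-probability at least $1/2$: $|x_2|\le K\le x_1$, and each $y_{n,i}$ lies between $x_i/(2\theta_i)$ and $2x_i/\theta_i$. On this set,

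$$u\cdot y_n\ge-\frac{4\epsilon x_1}{\theta_1}-\frac{2\delta K}{\theta_2}+\frac{(\delta-2\epsilon)(x_1-K)}{2\theta_3}.$$

For small $\epsilon$, the right side is bounded below by a constant $-c$. Therefore $F_n(w_n+u)\ge e^{-c}F_n(w_n)/2\to\infty$, contrary to $w+u\in O$. Reversing the signs excludes $\inf J_1>-\infty$, and the same argument applies to $J_2$. Hence $O=L$.

The mean of $\Gamma^w$ is $m(w)=(m_1(w_1),\,m_2(w_2),\,-m_1(w_1)-m_2(w_2))$. It is a gradient for $\langle\cdot,\cdot\rangle$, so its differential is symmetric. Testing symmetry on $(1,0,-1)$ and $(0,1,-1)$, whose inner product is $1/\theta_3\neq0$, gives $m_1'(w_1)=m_2'(w_2)$. Finally, $(\gamma,\lambda)=(0,1)$ means $m(w)=w$, and then $\Gamma$ is proportional to $\Gamma_\theta$. □

The next lemma shows that the limit cannot keep changing with the scale.

**Lemma 4.** *For $\pi$-almost every $\theta$ in the open simplex at which (α) or (β) holds, either $\theta$ is an atom of $\pi$ or $\pi_i$ is flat at $\theta_i$ for all $i\in I$. In the second case, under (α), $\pi$ is flat at $\theta$.*

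*Proof.* Call a pair $z=(\gamma,\lambda)$ a *state*. Let $\xi_n$ be the array of numbers $\log\int e^{ty_n}d\Pi_{n,i}^0$, for $i\in I$ and $t\in\mathbb Q$. Regard it as a point of the metrizable space $[-\infty,\infty]^{I\times\mathbb Q}$, and identify $z$ with the array $(t\gamma_i+t^2\lambda/2)/s_i^2$. Then (4) is equivalent to $\xi_n\to z$. It implies that $p_n$ converges to a number $p(z)>0$, with $p(\gamma,0)=e^{-|\gamma|^2}$.

Suppose $\xi_{n_j}\to z$, $m_j\ge n_j-1$ and $m_j/n_j\to t\in[1,\infty)$. We claim that

$$\xi_{m_j}\to\Phi_t(z)=\Big(\frac{\sqrt t\,\gamma}{1+(t-1)\lambda},\ \frac{t\lambda}{1+(t-1)\lambda}\Big).\tag{5}$$

Indeed, $\Pi_{m,i}^0$ is obtained by weighting $\Pi_{n,i}^0$ with $e^{-(m-n)\mathcal K}$ and dilating by $\sqrt{m/n}$. Here $\mathcal K$ is the Kullback-Leibler divergence between the Bernoulli laws with parameters $\theta_i$ and $v$. One has $0\le\mathcal K\le|y_n|/\sqrt n$, and $n\mathcal K\to x^2/(2s_i^2)$ locally uniformly. All exponential moments of $y_n$ are bounded along $(n_j)$. So one can pass to the limit, and a Gaussian computation gives (5).

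*Case 1: some limit state has $\lambda>0$.* Then $\Phi_t(z)\to z_*=(0,1)$ as $t\to\infty$, so $z_*$ is a limit point of $(\xi_n)$. Let $U$ be a closed ball around $z_*$. If $U$ is small, $p_n$ is bounded away from $0$ for the large $n$ such that $\xi_n\in U$. Also, every state in $U$ satisfies $|\gamma|\le1$ and $1/2\le\lambda\le2$. Fix $t$ so large that $\Phi_t$ maps all these states into the interior of $U$.

Suppose $\xi_n\notin U$ infinitely often. Take $n_j$ with $\xi_{n_j}\to z_*$, and let $m_j$ be the first exit time from $U$ after $n_j$. Since $z_*$ is fixed by $\Phi$, (5) gives $m_j/n_j\to\infty$. Hence $\xi_{\lfloor m_j/t\rfloor}\in U$ for large $j$. By Lemma 3, these points converge along a subsequence to a state $z\in U$. Then $\xi_{m_j}\to\Phi_t(z)$, an interior point of $U$, which is impossible.

Thus $\xi_n\to z_*$, that is, each $\pi_i$ is flat at $\theta_i$. Under (α), the last part of Lemma 3 shows that $\pi$ is flat at $\theta$.

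*Case 2: all limit states have $\lambda=0$.* For these states, $p(\Phi_t(z))=p(z)^t$. Suppose $\liminf p_n<c<c'<\limsup p_n$. There are $n_j\le m_j$, with $n_j\to\infty$, such that

$$p_{n_j-1}<c,\qquad p_n\ge c\ \text{ for }n_j\le n\le m_j,\qquad p_{m_j}>c'.$$

By Lemma 3 we can assume $\xi_{n_j}\to z$, and (5) applied to $n_j-1$ gives $p(z)=c$. If $m_j\le2n_j$ infinitely often, (5) yields $c'\le c^t\le c$ for some $t\in[1,2]$. Otherwise it yields $c\le\lim p_{2n_j}=c^2$. Both are false, so $p_n$ converges. Comparing $n$ with $2n$ shows that the limit is $0$ or $1$.

The limit is $0$ only for a $\pi$-null set of $\theta$. In fact,

$$\int\Big\{E_\theta\int x^2\,\Pi_{n,i}^{W_{n,i}}(dx)\Big\}\pi(d\theta)\le2n\,E\{\operatorname{Var}(V_i\mid\mathcal G_n^i)\}\le2n\,E(V_i-\mu_{n,i})^2\le\frac12.$$

By Fatou's lemma and Jensen's inequality, $\limsup p_n>0$ for almost all $\theta$.

If $p_n\to1$, a median $T_n$ of $V_i$ given $\mathcal G_n^i$ satisfies $\sqrt n(T_n-\theta_i)\to0$ in $P_\theta$-probability. This can happen for only countably many $\theta_i$, by Le Cam's two point argument (compare [19]), which we recall. Fix a compact interval in $(0,1)$. Choose $\eta>0$ such that, for $t,t'$ in it with $\sqrt n|t-t'|\le3\eta$, the laws of $n$ Bernoulli trials differ by less than $1/2$ on every event. For given $n_0$, consider the points $t$ of the interval with

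$$P_t(\sqrt n|T_n-t|>\eta)\le1/4\quad\text{for all }n\ge n_0.$$

If two of them were very close, some $n\ge n_0$ would satisfy $2\eta<\sqrt n|t-t'|\le3\eta$. The event $\{\sqrt n|T_n-t|\le\eta\}$ would then contradict the choice of $\eta$. So these points are finitely many.

Consequently, the $\theta$ for which $p_n\to1$ form a countable set, and $\pi$-almost all of them are atoms. □

**Lemma 5.** *Let $k\ge2$. Almost surely on the event that $V$ is in the open simplex and $\pi$ is flat at $V$,*

$$\sqrt n(a_n-\mu_n)\to0\quad\text{and}\quad n\operatorname{Var}(V_i\mid\mathcal G_n)\to V_i(1-V_i).$$

*Proof.* At a flat point $\theta$, uniformly for $|w|\le3$, the mean of $\Pi_n^w$ tends to $w$ and its $i$-th variance to $\theta_i(1-\theta_i)$. By Egorov's theorem, it suffices to work on $\{V\in A\}$, where $A$ is a compact set of flat points on which this convergence is uniform in $\theta$. We have to show that $\operatorname{dist}(\mu_n,A)<3/\sqrt n$ for all large $n$.

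Call $n$ *close* if this inequality holds. If $n$ is large and close, then $E(n|V-\mu_n|^2\mid\mathcal G_n)\le2$, so that

$$P(\sqrt n\,|V-\mu_n|\le2\mid\mathcal G_n)\ge1/2.$$

On $\{V\in A\}$ one also has $P(V\in A\mid\mathcal G_n)>1/2$ eventually, a.s. The two inequalities give $\operatorname{dist}(\mu_n,A)\le2/\sqrt n$. As $|\mu_{n+1}-\mu_n|\le2/n$, it follows that $n+1$ is close.

Finally, $P_\theta(|W_n|<3)\ge8/9$ for all $n$. By the Hewitt-Savage law, infinitely many $n$ are close, a.s. on $\{V\in A\}$. □

**Lemma 6.** *Let $U_n\ge0$ be real and $\mathcal G_n$-measurable, and $d_n=E(U_{n+1}\mid\mathcal G_n)-U_n$. Almost surely on $\{\min_iV_i>0,\ \sup_nU_n<\infty\}$, the series $\sum d_n^+$ and $\sum d_n^-$ converge or diverge together.*

*Proof.* That $\sum d_n^+<\infty$ implies $\sum d_n^-<\infty$ is a case of the Robbins-Siegmund theorem [16]. For the converse, let $U_n^*$ be the largest of the $k$ values which $U_{n+1}$ can take given $\mathcal G_n$. Since $a_{n,i}\to V_i>0$, the conditional Borel-Cantelli lemma gives $\sup_nU_n^*<\infty$ a.s. on the event in question. Let $\tau$ be the first $n$ with $U_n^*>K$ or $\sum_{m\le n}d_m^->K$. By optional stopping, $E\sum_{n<\tau}d_n^+\le2K$. Now let $K\to\infty$. □

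*Proof of Theorem 1.* Assume $P(H)>0$. After a truncation, which can only enlarge $H$, we can suppose $2^{-n-1}\le T_{n,i}\le1-2^{-n-1}$. By (D), applied to $\{B_i,B_i^c\}$, the law $P_H=P(\cdot\mid H)$ is dominated by a law $Q_i$ with $Q_i(Z_{n+1}\in B_i\mid\mathcal G_n)=T_{n,i}$. It is also dominated by $P$.

Let $\mathcal F_n$ be generated by the cells visited by $Z_1,\dots,Z_n$. Under $Q_i$, the future indicators of $B_i$ have the same law given $\mathcal F_n$ as given $\mathcal G_n^{B_i}$. Apply (A) and (B) to the pairs $(P_H,P)$ and $(P_H,Q_i)$, in each of these two filtrations. This gives two facts, a.s. on $H$ and for $i=1,2$:

- both $P(Z_{n+1}\in B_i\mid\mathcal F_n)$ and $b_n(B_i)$ differ from $T_{n,i}$ by square summable sequences;
- the laws of $V_{B_i}$ under $P$, given $\mathcal F_n$ and given $\mathcal G_n^{B_i}$, merge.

For (2), it is therefore enough to prove

$$\sum_n(b_n(B_i)-\mu_n(B_i))^2<\infty,\qquad i=1,2.\tag{6}$$

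This concerns only the sequence of cells, so we may take $S=\{1,2,3\}$. We work on the event where $V$ is interior and not an atom, the above merging holds, and $\sum_n\Delta_{n,i}^2<\infty$ for $i=1,2$. On it, (α) holds at $\theta=V$ a.s. By Lemma 4, the laws $\pi,\pi_1,\pi_2$ are flat at $V,V_1,V_2$, and Lemma 5 applies to each of them.

We need two exact recursions. Fix $i\in\{1,2\}$, drop it from the notation, and let $X_n=I_{\{Z_n=i\}}$. Denote by $b_n^+$ and $b_n^-$ the values of $b_{n+1}$ when $X_{n+1}=1$ and $X_{n+1}=0$. Put $\rho_n=b_n^+-b_n^-$ and $\sigma_n=n\rho_n$. Since $(b_n)$ is a martingale for the indicators,

$$b_{n+1}=b_n+\rho_n(X_{n+1}-b_n),\qquad\operatorname{Var}(V_i\mid\mathcal G_n^i)=\rho_nb_n(1-b_n).\tag{7}$$

By Lemma 5, $\sigma_n\to1$, while $\sqrt n(b_n-\mu_n)\to0$ and $\sqrt n\,\Delta_n\to0$.

Define $\rho_n^\pm$ in the same way as $b_n^\pm$. A success followed by a failure leads to the same prediction as a failure followed by a success. By (7), this reads

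$$\rho_n=b_n^+\rho_n^++(1-b_n^-)\rho_n^-.$$

The two weights add up to $1+\rho_n$. Letting $q_n=b_n^+/(1+\rho_n)$ and $\kappa_n=(n+1)(\rho_n^+-\rho_n^-)$, we get

$$\sigma_{n+1}-\sigma_n=\frac{\sigma_n(1-\sigma_n)}{n+\sigma_n}+\kappa_n(X_{n+1}-q_n).\tag{8}$$

Since $|q_n-b_n|\le\rho_n$, the sequence $\delta_n=a_n-q_n$ is square summable.

We now use Lemma 6 four times, always with $U_n\to0$. The inequalities below hold for large $n$, with positive constants $c,C$ which may depend on the path.

*Step 1.* Let $U_n=n\Delta_{n,1}^2$ and $\zeta_n=\Delta_{n+1,1}-\Delta_{n,1}$. By (7), $E(\zeta_n\mid\mathcal G_n)=-\rho_{n,1}\Delta_{n,1}$, so that

$$d_n\ge n\,E(\zeta_n^2\mid\mathcal G_n)-C\Delta_{n,1}^2.$$

Hence $\sum_nn\,E(\zeta_n^2\mid\mathcal G_n)<\infty$. If $Z_{n+1}=2$, then $\zeta_n=r_n/a_{n,2}+\rho_{n,1}b_{n,1}$, where $r_n=\operatorname{Cov}(V_1,V_2\mid\mathcal G_n)$. Replacing $b_{n,1}$ by $a_{n,1}$ changes this by $O(|\Delta_{n,1}|/n)$. Thus

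$$\sum_nn\,(r_n+\rho_{n,1}a_{n,1}a_{n,2})^2<\infty.$$

The same is true with $\rho_{n,2}$ in place of $\rho_{n,1}$. Subtracting, $Y_n=\sigma_{n,1}-\sigma_{n,2}$ satisfies $\sum_nY_n^2/n<\infty$.

*Step 2.* Let $U_n=Y_n^2$. By (8), the conditional mean of $Y_{n+1}-Y_n$ is $O(|Y_n|/n)+\kappa_{n,1}\delta_{n,1}-\kappa_{n,2}\delta_{n,2}$. Its conditional variance is at least $a_{n,3}(a_{n,1}\kappa_{n,1}^2+a_{n,2}\kappa_{n,2}^2)$. Therefore

$$d_n\ge c\,(\kappa_{n,1}^2+\kappa_{n,2}^2)-C\,(Y_n^2/n+\delta_{n,1}^2+\delta_{n,2}^2),$$

and $\sum_n\kappa_{n,i}^2<\infty$ for $i=1,2$.

*Step 3.* Drop $i$ again and let $U_n=(\sigma_n-1)^2$. By (8), $d_n\le-U_n/n+C(\kappa_n^2+\delta_n^2)$. Hence $\sum_n(\sigma_n-1)^2/n<\infty$.

*Step 4.* Let $D_n=n(\mu_n-b_n)$ and $U_n=D_n^2/n$. By (7), $D_{n+1}-D_n=u_n(X_{n+1}-b_n)$ with $u_n=1-(n+1)\rho_n$. By Step 3, $\sum_nu_n^2/n<\infty$. Since $D_n/\sqrt n$ is bounded,

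$$d_n\le-\frac{D_n^2}{n(n+1)}+\frac{2D_nu_n\Delta_n+u_n^2}{n+1}\le-\frac{D_n^2}{n(n+1)}+C\Big(\frac{u_n^2}n+\Delta_n^2\Big).$$

So $\sum_nD_n^2/n^2<\infty$, which is (6).

For the last assertion, return to a general $S$ and apply (D) with $q_{n,i}=(n\mu_n(B_i)+1)/(n+3)$. Under the resulting $Q$, the cells form a Polya sequence and $V$ is uniform on the simplex. Hence the law of $V$, restricted to the event where $V$ is interior and (2) holds, is absolutely continuous. □

For finite $S$, Theorem 1 has a converse.

**Theorem 7.** *Let $S=\{1,\dots,k\}$ with $k\ge3$, and suppose $\min_iV_i>0$ a.s. The following are equivalent.*

*(a) The law $\pi$ of $V$ has no singular continuous part.*

*(b) $\sum_n\Delta_n(B)^2<\infty$ a.s., for each $B\subset S$.*

*(c) For each $i<k$, there are $\mathcal G_n^i$-measurable $T_{n,i}$ with $\sum_n(a_{n,i}-T_{n,i})^2<\infty$ a.s.*

*If they hold, then $\sum_n|a_n-\mu_n|^2<\infty$ a.s. on the event that $V$ is not an atom of $\pi$.*

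*Proof.* Let $\nu$ be the exchangeable law with uniform prior.

Assume (a). Then $P$ is a countable mixture of laws $P'\ll P$, each dominated by a law $Q$ which is either i.i.d. or equal to $\nu$. Under such a $Q$, the predictions of $B$ given $\mathcal G_n$ and given $\mathcal G_n^B$ coincide. Apply (A) to $(P',P)$ and $(P',Q)$ in both filtrations. This gives (b), and (b) clearly implies (c).

Assume (c). For $i<k$, say that $i$ is *of the first kind* if $V_i$ is an atom of its law, and *of the second kind* if $\sum_n(a_{n,i}-\mu_{n,i})^2<\infty$. By (D), the law of $V_i$ restricted to the latter event is absolutely continuous, so the two kinds are a.s. incompatible. By Theorem 1, any two indices smaller than $k$ are a.s. both of the first kind or both of the second.

If all are of the first kind, $V$ lies in a fixed countable set. On the event where all are of the second kind, the law of $V$ is absolutely continuous, by (D) with $q_{n,i}=(n\mu_{n,i}+1)/(n+k)$. This proves (a) and the last assertion. □

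For a nonatomic prior as in Theorem 7, domination by a Ferguson-Dirichlet law is thus equivalent to (b). Condition (b) mentions neither that law nor the observed frequencies.

We turn to the scaling considered in [1], with $S$ again an arbitrary standard Borel space.

**Theorem 8.** *Suppose $(Z_n)$ takes a.s. at least three distinct values and no $V_B$ has an atom in $(0,1)$. The following are equivalent.*

*(a) For each $B\in\mathcal B$, $\sqrt n\,\Delta_n(B)\to0$ a.s. on $\{0<V_B<1\}$.*

*(b) For each $B\in\mathcal B$, $C_n(B)\to0$ a.s. on $\{0<V_B<1\}$.*

*Proof.* Fix $B$ and let $H=\{0<V_B<1\}$. It suffices to show that, under either condition, the law of $V_B$ is flat at $V_B$ a.s. on $H$. Indeed, Lemma 5 applied to the indicators of $B$ then gives

$$C_n(B)+\sqrt n\,\Delta_n(B)=\sqrt n\{\mu_n(B)-b_n(B)\}\to0\quad\text{a.s. on }H.$$

Assume (a). The directing measure of $(Z_n)$ is a.s. not carried by two points, and $\mathcal B$ is countably generated. So $H$ is a.s. covered by countably many events $\{\min_iV_{B_i}>0\}$, where $B_1,B_2,B_3$ is a partition with $B_1\in\{B,B^c\}$. On any such event,

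$$\sqrt n\Big\{\sum_ib_n(B_i)-1\Big\}=-\sqrt n\sum_i\Delta_n(B_i)\to0\quad\text{a.s.}$$

The left side depends only on the sequence of cells. Hence (β) holds for that sequence at almost every interior $\theta$, and Lemma 4 gives flatness.

Assume (b), and drop $B$ from $a_n$, $\mu_n$, $C_n$ and $V_B$. We derive an a.s. conditional limit theorem, along the lines of [7]. Summing the increments of $\mu_m$,

$$\sqrt n(V-\mu_n)=\sqrt n\sum_{m\ge n}\frac{I_B(Z_{m+1})-a_m}{m+1}+R_n,\qquad|R_n|\le3\sup_{m\ge n}|C_m|.$$

The first term is a sum of martingale differences bounded by $n^{-1/2}$. Their conditional variances add up to $a_n(1-a_n)+R_n'$, where $R_n'\to0$ a.s. By (C), for almost every path in $H$, both $R_n$ and $R_n'$ tend to $0$ in $P(\cdot\mid\mathcal G_n)$-probability. By the martingale central limit theorem [12, Corollary 3.1], the law of $\sqrt n(V-\mu_n)$ given $\mathcal G_n$ tends to $\mathcal N(0,V-V^2)$, a.s. on $H$.

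By (C) again, the same holds given $\mathcal G_n^B$. Hence, at almost every $\theta\in(0,1)$ under the law of $V$, property (S) provides for each $w$ a sequence $w_n\to w$ with $\Pi_n^{w_n}\to\mathcal N(w,\theta-\theta^2)$ weakly. Flatness follows from Lemma 2(a). □

The last result of this section deals with faster rates. Write $N_n=n\mu_n$ for the vector of counts.

**Theorem 9.** *Let $S=\{1,\dots,k\}$ with $k\ge3$. Suppose $\pi$ is nonatomic and $\min_iV_i>0$ a.s., and fix $r\in(1/2,1)$. If there are real functions $f_{n,i}$ such that*

$$a_{n,i}=f_{n,i}(N_{n,i})+O(n^{-r})\quad\text{a.s. for all }i,$$

*then $a_{n,i}=\mu_{n,i}+O(n^{-r})$ a.s. for all $i$.*

We need a local form of Hyers' stability theorem [13] which tolerates exceptional points, as in the linearity test of [4].

**Lemma 10.** *Let $R$ contain more than $9/10$ of the points of an interval of $\ell\ge100$ integers. Let $g:R\to\mathbb R$ satisfy $|g(t_1)+g(t_2)-g(t_3)-g(t_4)|\le\epsilon$ whenever $t_1+t_2=t_3+t_4$. Then $g$ is within $30\epsilon$ of an affine function.*

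*Proof.* Let $M=\lfloor\ell/2\rfloor$. If $h,h'\ge0$ and $h+h'\le M$, there is $t$ with $t,\,t+h,\,t+h+h'\in R$. For $0\le h\le M$, define $G(h)=g(t+h)-g(t)$ for some admissible $t$. Any other choice of $t$ changes the value by at most $\epsilon$. Hence $|G(h+h')-G(h)-G(h')|\le3\epsilon$.

Subtracting a linear function from $g$, assume $G(M)=0$. Let $|G|$ attain its maximum $m$ at $h$. One of $h$ and $M-h$, say $h'$, is at most $M/2$, and $|G(h')|\ge m-3\epsilon$. Thus $2(m-3\epsilon)\le|G(2h')|+3\epsilon\le m+3\epsilon$, so that $m\le9\epsilon$.

It follows that $|g(t)-g(t')|\le10\epsilon$ if $|t-t'|\le M$. Any two points of $R$ are joined by three such steps. □

*Proof of Theorem 9.* By Theorem 7, $\pi$ has a density. So $P\ll\nu$, where $\nu$ has the uniform prior. Suppose the conclusion fails, say for $i=1$. By the Hewitt-Savage law, there are a constant $K$ and a Borel set $A$ with $\pi(A)>0$, on which the density is positive, such that for all $\theta\in A$, $P_\theta$-a.s.,

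$$\limsup_nn^r\sum_i|a_{n,i}-f_{n,i}(N_{n,i})|<K,\qquad\limsup_nn^r|a_{n,1}-\mu_{n,1}|=\infty.\tag{9}$$

Call a count vector $N$ *good* at time $n$ if $|\sum_if_{n,i}(N_i)-1|\le Kn^{-r}$.

Use $(v_1,\dots,v_{k-1})$ as coordinates. Around a Lebesgue density point of $A$, take a small box $J\times\Lambda$. Here $\Lambda$ is a cube, and $J$ an interval whose length is $1/100$ of the side of $\Lambda$. Let $J^*$ be the set of $x\in J$ such that the section of $A$ at $x$ fills more than $9/10$ of $\Lambda$. If the box is small, $J^*$ fills more than $19/20$ of $J$. Let $R_n$ be the set of integers $t\in nJ$ such that more than $4/5$ of the count vectors in $\{t\}\times n\Lambda$ are good.

Under $\nu$, the vector $N_n$ is uniform on its section given $\mathcal G_n^1$, and $V$ is uniform on its section given $V_1$. Also, $N_n$ is eventually good on $\{V\in A\}$. By (C), it follows that $N_{n,1}\in R_n$ eventually, $\nu$-a.s. on $\{V_1\in J^*\}$. For $J$ small and $n$ large, the probabilities $\nu(N_{n,1}=t)$, $t\in nJ$, have ratios close to $1$. Hence $R_n$ eventually contains more than $9/10$ of the integers in $nJ$.

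Let $t_1+t_2=t_3+t_4$ with all $t_j\in R_n$. Put $u=(t_3-t_1)(e_1-e_2)$ and $u'=(t_4-t_1)(e_1-e_k)$. Since $4/5+1/100<1$, for large $n$ there is $N$ with $N_1=t_1$ such that $N$, $N+u$, $N+u'$ and $N+u+u'$ are all good. In the alternating sum over these four vectors, every $f_{n,i}$ with $i\ne1$ cancels. So Lemma 10 applies to $f_{n,1}$ on $R_n$, with $\epsilon=4Kn^{-r}$.

Drop the index $1$ and let $D_n=n(a_n-\mu_n)$, which is a $P$-martingale. We have found real *constants* $\alpha_n,\beta_n$ such that

$$D_n=\alpha_n-\beta_n\mu_n+O(n^{1-r})\quad\text{a.s. on }H=\{V\in A,\ V_1\in J^*\}.\tag{10}$$

Here $P(H)>0$, and the constant in the error term is eventually nonrandom. Since $ED_n^2\le n/4$ and $V_1$ is not a.s. constant on $H$, (10) implies $|\alpha_n|+|\beta_n|=O(\sqrt n)$. Hence $\beta_n(a_n-\mu_n)=\beta_nD_n/n=O(1)$ on $H$. For some $K'$, therefore, a.s. on $H$ and for large $n$,

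$$|D_n-\alpha_n+\beta_na_n|\le K'n^{1-r}.\tag{11}$$

Call $n$ *safe* if (11) holds at time $n$, and holds at time $n+1$ whatever the value of $Z_{n+1}$. By the conditional Borel-Cantelli lemma, all large $n$ are safe, a.s. on $H$. Choose $n_0$ such that the event $H_0$ that all $n\ge n_0$ are safe has positive probability.

Fix $n\ge n_0$ and put

$$\omega_n=\max_{n\le m\le2n}\big(|\alpha_m-\alpha_n|+|\beta_m-\beta_n|\big).$$

Stop the martingale $D_m-\alpha_n+\beta_na_m$, $n\le m\le2n$, at the first unsafe time. If $n$ is safe, then up to and including that time the martingale is within $K'(2n)^{1-r}$ of $(\alpha_m-\alpha_n)-(\beta_m-\beta_n)a_m$. The latter is bounded by $\omega_n$. Since $E(a_m\mid\mathcal G_n)=a_n$, optional stopping gives, on $H_0$,

$$|(\alpha_m-\alpha_n)-(\beta_m-\beta_n)a_n|\le3K'n^{1-r}+2\,\omega_nP(H_0^c\mid\mathcal G_n),\qquad n\le m\le2n.$$

Evaluate this on two paths in $H_0$ along which $P(H_0^c\mid\mathcal G_n)\to0$ and $a_n$ has different limits. The result is $\omega_n\le Cn^{1-r}+o(1)\,\omega_n$, that is, $\omega_n=O(n^{1-r})$.

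As $r<1$, summing over dyadic blocks gives $|\alpha_n|+|\beta_n|=O(n^{1-r})$. By (10), $D_n=O(n^{1-r})$ a.s. on $H$. This contradicts (9). □

## 4. Miscellaneous results

Theorem 1 has consequences in which prediction does not appear. We give two, and then discuss the assumptions.

### 4.1. Neutrality up to absolute continuity

Let $V_1,V_2>0$ and $V_1+V_2<1$. Suppose $V_1$ is independent of $V_2/(1-V_1)$ and $V_2$ is independent of $V_1/(1-V_2)$. By the theorem of Darroch and Ratcliff [8], in the form given by Fabius [9], the law of $(V_1,V_2)$ is then Dirichlet or degenerate.

Call two random variables *quasi-independent* if their joint law is absolutely continuous with respect to a product of two probability laws. This is the case, for instance, if their mutual information is finite.

**Corollary 11.** *Let $V_1,V_2>0$ and $V_1+V_2<1$ a.s. The two pairs*

$$\Big(V_1,\ \frac{V_2}{1-V_1}\Big)\quad\text{and}\quad\Big(V_2,\ \frac{V_1}{1-V_2}\Big)$$

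*are both quasi-independent if and only if the law of $(V_1,V_2)$ has no singular continuous part.*

*Proof.* Each pair is the image of $(V_1,V_2)$ under a diffeomorphism onto $(0,1)^2$. A law on $(0,1)^2$ with no singular continuous part is dominated by a product law. This proves the "if" part.

Conversely, let $P$ be the exchangeable law on $\{1,2,3\}^\infty$ directed by $(V_1,V_2,1-V_1-V_2)$. For $i=1,2$, one has $P\ll Q_i$, where $Q_i$ is exchangeable with a prior making the $i$-th pair independent. The likelihood factorizes in the coordinates of that pair. So $T_{n,i}=Q_i(Z_{n+1}=i\mid\mathcal G_n)$ is a function of $N_{n,i}$. By (A), $\sum_n(a_{n,i}-T_{n,i})^2<\infty$ a.s., and Theorem 1 applies. □

For size-biased picks, one condition is enough. The next statement is related to the deletion property by which Gnedin, Haulk and Pitman [11] characterize the two-parameter Poisson-Dirichlet family.

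**Corollary 12.** *Let $(p_j)$ be a random probability on a countable set, with a.s. at least three positive masses. Let $V_1,V_2$ be its first two masses in size-biased order. If $V_1$ and $V_2/(1-V_1)$ are quasi-independent, the law of $(V_1,V_2)$ has no singular continuous part.*

*Proof.* For bounded Borel $g$,

$$E\{(1-V_1)\,g(V_1,V_2)\}=E\sum_{i\ne j}p_ip_j\,g(p_i,p_j).$$

The right side is symmetric, so $(V_1,V_2)$ and $(V_2,V_1)$ have equivalent laws. Hence both pairs in Corollary 11 are quasi-independent. □

### 4.2. On the assumptions

Three categories are needed, since for $k=2$ one has $\Delta_n\equiv0$ under every prior. Two events are needed in Theorem 1. Indeed, if $V_1$ is singular continuous and independent of $V_2/(1-V_1)$, then $\Delta_{n,1}\equiv0$. The i.i.d. case shows that atoms must be set apart in Theorems 1, 8 and 9. Polya sequences show that Theorem 9 is false for $r>1$. For $r=1$, its proof gives the bound $O(n^{-1}\log n)$.

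Finally, square summability in (1) cannot be replaced by $\sqrt n\,\Delta_n\to0$ a.s. By [6], there is a singular continuous law $m$ on $[0,1]$ such that $m(J)/m(J')\to1$, uniformly over adjacent intervals $J,J'$ of equal length tending to $0$. Let $\pi$ be the normalized restriction to the open simplex of the product of $m$ and Lebesgue measure.

At any interior point, the normalized blow-ups of $\pi$ converge to Lebesgue measure and have uniformly polynomial growth. For bounded $w$, Pinsker's inequality bounds the rescaled likelihood ratio by $Ce^{-c|x|^2}$. Hence $\pi$ is flat at every interior point. By Lemma 5 and Theorem 8, $\sqrt n\,\Delta_n(B)\to0$ a.s. for all $B$, although $\pi$ is singular continuous.
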